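# Fixed-Gaussian Spectral Algorithms on Fractals: Exact Rates from Harmonic Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We answer two questions about spectral algorithms with a fixed-bandwidth Gaussian kernel when the inputs lie on a fractal: (1) what is their exact convergence rate, and (2) when is that rate minimax optimal? The support may be any product of Ahlfors regular subsets of the line, and the regression function is $m$-Hölder. We show that the rate is determined by the harmonic measures of these sets. Our lower bound holds for every filter, every regularization parameter and every $m>0$. It is attained without logarithmic loss above an explicit smoothness threshold, which is $m>d/2$ on a cube. The rate is minimax optimal exactly when the factors have equal dimensions and, on each factor, a Rényi divergence of Hausdorff measure from harmonic measure is finite. On every self-similar Cantor set the algorithms lose a power of the sample size, which we identify. There are such sets of arbitrarily small dimension on which the exponent is arbitrarily close to that of a full interval.

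## 1 Introduction

Spectral algorithms estimate a regression function by applying a regularized inverse to an empirical kernel operator. Kernel ridge regression, gradient flow and principal component regression are the standard examples. Lin and Reimherr (2025) advocate running them with a Gaussian kernel of fixed bandwidth and an exponentially small regularization parameter, so that one kernel serves every smoothness level.

One of their benchmarks is the shrinking-bandwidth estimator of Hamm and Steinwart (2021). The exponent of that estimator depends on the input distribution only through the box-counting dimension of its support, which may be a fractal. We ask what takes the place of this dimension when the bandwidth is fixed.

### 1.1 Exact learning rates on fractal supports

The answer comes from electrostatics. The *harmonic measure* $\omega$ of a compact set $E\subset\mathbb R$ is the equilibrium distribution of a unit charge on $E$, viewed as a conductor in the complex plane. Let $r_k(x)$ be the radius of the smallest interval centered at $x$ with harmonic measure $1/k$.

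**Contribution 1 (Exact rates).** For inputs on an Ahlfors regular set $E$, the best rate of a Gaussian spectral algorithm over an $m$-Hölder ball is
$$\min_{k\ge1}\Big\{\int r_k(x)^{2m}\,dP_X(x)+\frac kn\Big\}.$$
The lower bound holds for all $m>0$ and the upper bound above an explicit threshold. We prove the corresponding formula for products of such sets in $\mathbb R^d$. No condition on Mercer eigenfunctions is needed.

### 1.2 Optimality and its failure

Harmonic measure depends on the support alone, and it need not lie where the data do.

**Contribution 2 (A criterion for optimality).** If $E$ has dimension $\varrho$, the rate above equals the minimax rate $n^{-2m/(2m+\varrho)}$ if and only if $P_X\ll\omega$ and $dP_X/d\omega\in L^{1+2m/\varrho}(\omega)$.

**Contribution 3 (Self-similar sets).** On a self-similar Cantor set the rate is $n^{-2m/(2m+\varrho^*)}$, where $\varrho^*$ is given by the convergence exponent of a series in $\omega$. We prove that $\varrho<\varrho^*\le1$ always, and that for every $\varrho\in(0,1)$ the value $\varrho^*$ can be arbitrarily close to $1$.

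Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the rates, Section 5 characterizes optimality, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 Gaussian kernels and intrinsic dimension

Lin and Brown (2004) obtained Sobolev rates for the periodic Gaussian kernel. Lin and Reimherr (2025) study general filters on Lipschitz domains under an eigenfunction condition, and Dommel and Lakshmanan (2025) study uniform convergence at fixed bandwidth. Belkin (2018) and Altschuler et al. (2019) bound Gaussian eigenvalues from above by approximation arguments. Platte and Driscoll (2005) used polynomials and potential theory to analyze Gaussian interpolation on an interval.

With a shrinking bandwidth, adaptation to intrinsic dimension is well established (Yang and Dunson, 2016; Hamm and Steinwart, 2021; Tang et al., 2024). For fixed kernels, Takhanov (2026) gives risk upper bounds in terms of intrinsic dimensions of the support. We know of no earlier exact rate for a fixed Gaussian kernel on a fractal.

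### 2.2 Harmonic measure and polynomial approximation

The study of harmonic measure on self-similar Cantor sets, including its approximate multiplicativity over cylinders, goes back to Carleson (1985) and Makarov and Volberg (1986). On such subsets of the line it has smaller dimension than the set (Volberg, 1993; Urbański and Zdunik, 2002). Tolsa (2024) proved the same for all Ahlfors regular subsets of a line with dimension in $[1/2,1)$. In small dimensions, David, Jeznach and Julia (2023) constructed Cantor sets whose harmonic and Hausdorff measures are comparable; see also Cai, Jeznach and Tolsa (2026).

Our approximation theorem is of Timan–Dzyadyk type. Andrievskii (2001) proved theorems of this type for certain subsets of the line with infinitely many components. We use three classical devices:

- placing polynomial zeros at quantiles of the equilibrium measure (see Andrievskii, 2017);
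- pseudoanalytic extension (Dyn'kin, 1993);
- the maximal function of Peetre (1975), which we use to obtain inequalities like those of Mastroianni and Totik (2000) on the interval.

We prove in full the versions that we need.

## 3 Preliminaries

### 3.1 Background and basic concepts

Let $D(z,r)$ denote a closed disc in $\mathbb C$. A compact set $E\subset\mathbb R$ is *$\varrho$-regular*, $0<\varrho\le1$, if it is the support of a probability measure $\mu$ with
$$\mu(D(x,r))\asymp r^\varrho\qquad(x\in E,\ 0<r\le1).$$
Such a $\mu$ is comparable to Hausdorff measure on $E$. Intervals and the middle-third Cantor set are examples.

We observe i.i.d. pairs $(X_j,Y_j)$, $j\le n$, with $Y_j=f^*(X_j)+\epsilon_j$.

**Assumption 1 (Design).** The input space is $\mathcal X=E_1\times\dots\times E_d$, where $E_i$ is $\varrho_i$-regular with measure $\mu_i$. The law $P_X$ has a density with respect to $\mu_1\otimes\dots\otimes\mu_d$ that is bounded above and away from zero. We put $\varrho_{\mathcal X}=\sum_i\varrho_i$.

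**Assumption 2 (Smoothness and noise).** For some $m>0$, $f^*$ lies in the unit ball $\mathcal F^m$ of $C^m(\mathbb R^d)$. That is, its derivatives up to order $\lceil m\rceil-1$ are bounded, and those of top order are Hölder with exponent $m+1-\lceil m\rceil$. Given $X_j$, the noise $\epsilon_j$ has mean zero and variance $\sigma^2>0$.

Both assumptions are in force throughout. Constants may depend on the design, $m$, $\sigma$, the bandwidth and the filter.

### 3.2 Spectral algorithms

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^d$. Any other fixed bandwidth changes only constants. Give $\mathbb R^n$ the norm $\|v\|_n^2=n^{-1}\sum_jv_j^2$. Let $S:\mathcal H\to\mathbb R^n$ be evaluation at the inputs, and let $T_n=S^*S$.

**Definition 1.** A *filter* of qualification $\tau>0$ is a family $(\phi_\lambda)_{\lambda>0}$ such that, for $u\in[0,1]$,
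$$0\le\phi_\lambda(u)\le\frac{C_\phi}{\max(u,\lambda)},\qquad|1-u\phi_\lambda(u)|\le C_\phi\min\{1,(\lambda/u)^\tau\}.$$
Its *spectral algorithm* is $\hat f_\lambda=\phi_\lambda(T_n)S^*Y$.

With $L^2=L^2(P_X)$, we study the conditional risk
$$\mathcal E(\lambda,f^*)=\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2}^2\,\big|\,X_1,\dots,X_n\big].$$
We write $Z_n=\Omega_{\mathbb P}(a_n)$ when $a_n/Z_n$ is bounded in probability.

### 3.3 Harmonic measure

For a regular set $E$, let $\omega$ be the probability measure on $E$ maximizing $\iint\log|x-t|\,d\omega\,d\omega$. The maximum is $\log\operatorname{cap}E$, and the Green function is
$$g(z)=\int\log|z-t|\,d\omega(t)-\log\operatorname{cap}E.$$

We use the following standard facts (Ransford, 1995). The measure $\omega$ has no atoms. The function $g$ is subharmonic on $\mathbb C$, and positive and harmonic off $E$. By Wiener's criterion it is continuous and vanishes on $E$. Polynomials of degree at most $k$ satisfy the Bernstein–Walsh inequality
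$$|P(z)|\le e^{kg(z)}\max_E|P|.\tag{1}$$

For $x\in E$ and integers $k\ge1$, define
$$r_k(x)=\min\{r:\omega(D(x,r))\ge1/k\},\qquad B_E(k)=\int r_k^{2m}\,d\mu.$$
Finally, put
$$B(k)=\sum_{i=1}^dB_{E_i}(k),\qquad k_n=\min\{k:B(k)\le k^d/n\},\qquad\psi_n=k_n^d/n.$$
Lemma 2 gives $k^{-C}\lesssim B(k)\lesssim k^{-2m}$ and $B(2k)\asymp B(k)$. Since $B$ is non-increasing, it follows that, for some $c>0$,
$$n^c\lesssim k_n\lesssim n^{1/(2m+d)},\qquad\psi_n\asymp B(k_n)\asymp\min_k\{B(k)+k^d/n\}.\tag{2}$$

## 4 Gaussian spectral algorithms on fractal supports

### 4.1 Warm-up: the intrinsic rate

The $\varepsilon$-entropy of $\mathcal F^m$ in $L^2$ has order $\varepsilon^{-\varrho_{\mathcal X}/m}$. Under Gaussian noise the minimax rate is therefore $n^{-2m/(2m+\varrho_{\mathcal X})}$ (Yang and Barron, 1999). For bounded responses, clipped Gaussian ridge regression with bandwidth $n^{-1/(2m+\varrho_{\mathcal X})}$ attains this rate up to a factor $\log^{d+1}n$ (Hamm and Steinwart, 2021, Corollary 3.4). These facts serve only as benchmarks.

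### 4.2 Exact convergence rates

Choose $\alpha_i>0$ such that $\omega_i(D(x,r))\lesssim r^{\alpha_i}$ uniformly on $E_i$. Such exponents exist by Lemma 2. Set $\nu=\sum_i\varrho_i/\alpha_i$. For an interval, $\omega$ is the arcsine law and $\alpha=1/2$. On a cube, the condition $2m+d>\nu$ below is thus the usual condition $m>d/2$.

**Theorem 1 (Upper bound).** Suppose $2m+d>\nu$. For any filter, the choice $\log(1/\lambda)\asymp k_n\log k_n$ gives
$$\sup_{f^*\in\mathcal F^m}\mathcal E(\lambda,f^*)=O_{\mathbb P}(\psi_n).$$

No filter does better, even if $\lambda$ is chosen with knowledge of the inputs and the regression function.

**Theorem 2 (Lower bound).** For every $m>0$ there are deterministic $f_n^*\in\mathcal F^m$ such that, for any filter,
$$\inf_{\lambda>0}\mathcal E(\lambda,f_n^*)=\Omega_{\mathbb P}(\psi_n).$$

Attaining $\psi_n$ requires knowledge of neither $m$ nor $\omega$. Train on half the sample with $\lambda=\exp(-2^j)$ for $0\le j\le\log_2n$, and clip each estimator to $[-1,1]$. Let $\tilde f$ be the candidate with least squared error on the other half.

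**Theorem 3 (Adaptive rate).** If $2m+d>\nu$, then $\|\tilde f-f^*\|_{L^2}^2=O_{\mathbb P}(\psi_n)$, uniformly over $f^*\in\mathcal F^m$.

### 4.3 Discussion

With a shrinking bandwidth, a thin support helps by reducing the variance. At fixed bandwidth the mechanism is different. When $\log(1/\lambda)\asymp k\log k$, the estimator uses about $k^d$ degrees of freedom, however small $\varrho_{\mathcal X}$ is. Any gain must come from the bias. The proofs show that these degrees of freedom resolve windows of equal *harmonic* mass in each coordinate, whatever share of the data the windows contain.

| Result | Support | Bandwidth | Rate | Bound |
|---|---|---|---|---|
| Hamm and Steinwart (2021) | box dimension $\varrho_{\mathcal X}$ | shrinking | $n^{-2m/(2m+\varrho_{\mathcal X})}\log^{d+1}n$ | upper |
| Theorems 1 and 2 | product of regular sets | fixed | $\psi_n$ | two-sided |
| with Theorem 5 | $E^d$, $E$ self-similar | fixed | $n^{-2m/(2m+d\varrho^*)}$ | two-sided |

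*Table 1: Convergence rates. The upper bounds in the last two rows assume $2m+d>\nu$.*

On a cube our schedule is $\log(1/\lambda)\asymp n^{1/(2m+d)}\log n$. Lin and Reimherr (2025) use $\log(1/\lambda)\asymp n^{2/(2m+d)}$, derived from the Fourier transform on $\mathbb R^d$ and an eigenvalue bound of the form $e^{-cj^2}$. For the designs considered here, that schedule regularizes too little. On a cube with $m>d/2$, Theorem 7 shows that its variance is at least of order $n^{-(2m-d)/(2m+d)}\log^{-d}n$. Our proofs do not use their rate theorem.

## 5 Minimax optimality and harmonic measure

### 5.1 A criterion for optimality

**Theorem 4.** We have $\psi_n\asymp n^{-2m/(2m+\varrho_{\mathcal X})}$ if both of the following hold:

1. $\varrho_1=\dots=\varrho_d$;
2. for each $i$, $\mu_i\ll\omega_i$ and $\displaystyle\int\Big(\frac{d\mu_i}{d\omega_i}\Big)^{1+2m/\varrho_i}d\omega_i<\infty$.

In every other case, $n^{2m/(2m+\varrho_{\mathcal X})}\psi_n\to\infty$.

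Condition 2 says that the Rényi divergence of $\mu_i$ from $\omega_i$, of order $1+2m/\varrho_i$, is finite.

### 5.2 Convergence rates on self-similar sets

Consider finitely many maps $F_j(x)=a_jx+b_j$, at least two, with $0<a_j<1$. Suppose they send a compact interval onto disjoint subintervals of itself. We call their attractor $E$ a *self-similar Cantor set*.

For a finite word $u$, let $F_u$ be the corresponding composition, $a_u$ its ratio, and $E_u=F_u(E)$. The set $E$ is $\varrho$-regular, where $\sum_ja_j^\varrho=1$, $\varrho<1$ and $\mu(E_u)=a_u^\varrho$. Define
$$\theta=\sup\Big\{t>0:\sum_ua_u^{2m+\varrho}\,\omega(E_u)^{-t}<\infty\Big\},\qquad\varrho^*=\frac{2m}\theta.\tag{3}$$

**Theorem 5.** Let $E$ be a self-similar Cantor set.

1. We have $B_E(k)\asymp k^{-\theta}$. Hence $\psi_n\asymp n^{-2m/(2m+d\varrho^*)}$ on $\mathcal X=E^d$.
2. We have $\varrho<\varrho^*\le1$, and $\varrho^*$ is non-decreasing in $m$.
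3. For every $m>0$ and $\varrho\in(0,1)$, the supremum of $\varrho^*$ over self-similar Cantor sets of dimension $\varrho$ equals $1$.

### 5.3 Discussion

On an interval, the uniform law has bounded density with respect to the arcsine law. This is why the fixed Gaussian kernel is optimal on a cube. Optimality also holds on powers of any regular $E\subset\mathbb R$ with $\omega\asymp\mu$, such as the linear examples of David, Jeznach and Julia (2023). In that case $\nu=d$, so Theorem 1 covers all $m>0$.

In contrast, Tolsa's theorem gives $\omega_i\perp\mu_i$ whenever $1/2\le\varrho_i<1$. A single such factor rules out optimality, with no self-similarity required.

**Example 1 (One interval factor).** If some $E_i$ is an interval, then $B(k)\asymp k^{-2m}$ and $\psi_n\asymp n^{-2m/(2m+d)}$. On the product of an interval and a Cantor set, which is the attractor of a dissipative baker's map, the rate is that of the full square.

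**Example 2 (A Faraday cage).** The sets in Theorem 5(3) have two kinds of pieces. A few large pieces carry almost all the probability, and many tiny pieces shield them from harmonic measure. The large pieces are then resolved hardly more finely than they would be inside a full interval.

## 6 Conclusion

With a fixed Gaussian kernel, the resolution of a spectral algorithm is distributed according to harmonic measure. This yields its exact rate on products of regular sets, a criterion for minimax optimality, and a polynomial loss on every self-similar Cantor set. Higher qualification does not remove the loss, whereas shrinking the bandwidth does.

For $2m+d\le\nu$ we have proved only the lower bound. That bound concerns unclipped estimators whose regularization parameter does not depend on the noise. Supports that are not products remain open, and there we expect the pluripotential equilibrium measure to play the role of $\omega$.

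## Appendix A. Proofs of the convergence rates

Let $\Pi_k$ be the space of real polynomials of degree less than $k$ in each variable, and let $\gamma(x)=e^{-|x|^2/2}$. Write $r_{i,k}$ for the function $r_k$ of $E_i$.

Put $A=\phi_\lambda(T_n)S^*$ and $\tau'=\min(\tau,1/2)$. Since $\|T_n\|\le1$, Definition 1 gives
$$\|A\|\le C_\phi\lambda^{-1/2},\qquad\|SA\|\le C_\phi,\qquad\|S(I-AS)\|\le C_\phi\lambda^{\tau'}.\tag{4}$$
The risk is the sum of the squared bias $\|\mathbb E[\hat f_\lambda\mid X]-f^*\|_{L^2}^2$ and the variance $V(\lambda)=\mathbb E[\|A\epsilon\|_{L^2}^2\mid X]$. We use two supporting theorems, proved in Section A.4.

**Theorem 6 (Approximation error).** For every $k\ge1$:

(a) Each $f\in\mathcal F^m$ admits $P\in\Pi_k$ with $|f(x)-P(x)|\lesssim\sum_ir_{i,k}(x_i)^m$ on $\mathcal X$.

(b) Some $f\in\mathcal F^m$ satisfies $\|f-P\|_{L^2}^2\gtrsim B(k)$ for all $P\in\Pi_k$.

**Theorem 7 (Estimation error).** Let $k=k(n)$ be integers with $\log n\le k\le n^{1/d}$. Put $\lambda_0=k^{-(d+7)k}$ and $c_\phi=(2C_\phi)^{-1/\tau}$. Then
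$$\inf_{\lambda\le c_\phi\lambda_0}V(\lambda)=\Omega_{\mathbb P}(k^d/n).$$

### A.1 Proof of Theorem 1

Apply Theorem 6(a), with degree $\lfloor ck_n\rfloor$, to $f^*/\gamma$ multiplied by a smooth cutoff equal to one on $\mathcal X$. Let $f_0$ be $\gamma$ times the resulting polynomial. For small $c$ and large $n$, Lemmas 1(a) and 2(d) give
$$\|f_0\|_{\mathcal H}\le\lambda^{-\tau'/2},\qquad|f_0(x)-f^*(x)|^2\lesssim b(x):=\sum_ir_{i,k_n}(x_i)^{2m}.$$
By Lemma 1(b), we can choose $l\asymp k_n$ such that $\max_{\mathcal X}|f-\pi_lf|\le\lambda\|f\|_{\mathcal H}$ for all $f\in\mathcal H$.

Lemma 4(b), applied in each variable, gives $\max_{\mathcal X}P^2\le Cl^\nu\|P\|_{L^2}^2$ on $\Pi_l$. By the matrix Chernoff inequality (Tropp, 2012; Cohen et al., 2013), $\|P\|_n^2\ge\frac12\|P\|_{L^2}^2$ on all of $\Pi_l$, except with probability at most $l^d\exp\{-n/(8Cl^\nu)\}$. This probability tends to zero by (2), since $\nu<2m+d$. On the good event,
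$$\|f\|_{L^2}\le\sqrt2\|f\|_n+3\lambda\|f\|_{\mathcal H}\qquad(f\in\mathcal H).\tag{5}$$

Let $v$ be the vector of values of $f^*-f_0$ at the inputs. Then
$$S(\hat f_\lambda-f_0)=SA\epsilon+SAv-S(I-AS)f_0.$$
Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto the sample values of $\Pi_l$. By (4) and the choice of $l$, we have $\|(I-Q)SA\|\le C_\phi\lambda^{1/2}$. The operator $QSA$ has rank at most $l^d$ and norm at most $C_\phi$. Therefore
$$\mathbb E[\|SA\epsilon\|_n^2\mid X]=\frac{\sigma^2}n\|SA\|_{\rm HS}^2\lesssim\frac{l^d}n+\lambda.$$

Also, $\mathbb E[\|\hat f_\lambda-f_0\|_{\mathcal H}^2\mid X]\lesssim\lambda^{-1}$ by (4). Applying (5) to $\hat f_\lambda-f_0$ now gives
$$\sup_{f^*}\mathcal E(\lambda,f^*)\lesssim B(k_n)+\frac1n\sum_jb(X_j)+\frac{k_n^d}n+\lambda^{\tau'}.$$
The second term has expectation $O(B(k_n))$, and the last is smaller than any power of $1/n$. Markov's inequality and (2) finish the proof. ∎

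### A.2 Proof of Theorem 2

Take $k=k_n$ in Theorem 7, which (2) permits. This handles all $\lambda\le c_\phi\lambda_0$.

Let $l=3(d+7)k_n$, and let $f_n^*$ be the function given by Theorem 6(b) for $\Pi_l$. If $\lambda>c_\phi\lambda_0$, then (4) shows that $\bar f=\mathbb E[\hat f_\lambda\mid X]$ has $\|\bar f\|_{\mathcal H}\lesssim\lambda_0^{-1/2}$. By Lemma 1(b), $\bar f$ is uniformly within $O(\lambda_0^{1/2})$ of $\Pi_l$ on $\mathcal X$. Hence, for large $n$,
$$\|\bar f-f_n^*\|_{L^2}\ge cB(l)^{1/2}-C\lambda_0^{1/2}\gtrsim\psi_n^{1/2}.\qquad∎$$

### A.3 Proof of Theorem 3

Condition on the training half. For a clipped candidate $f$, the variable $(Y-f(X))^2-(Y-f^*(X))^2$ has mean $e_f=\|f-f^*\|_{L^2}^2$ and variance $O(e_f)$.

By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ its validation average is within $e_f/2+C\log n/(n\delta)$ of $e_f$ for every candidate. Thus
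$$e_{\tilde f}\le3\min_fe_f+C'\log n/(n\delta).$$
One candidate satisfies the schedule of Theorem 1, and clipping does not increase its error. Finally, (2) gives $\psi_{\lfloor n/2\rfloor}\asymp\psi_n$ and $\log n/n=o(\psi_n)$. ∎

### A.4 Supporting theorems

**Proof of Theorem 6(a).** We begin in one variable. Let $\xi\mapsto\varphi(\xi)$ be smooth, compactly supported and equal to one near zero. Let $\eta$ and $\eta_1$ be the Schwartz functions with Fourier transforms $e^{-\xi}\varphi(\xi)$ and $\xi e^{-\xi}\varphi'(\xi)$. The function
$$f^e(u+iy)=\int f(u-yv)\eta(v)\,dv$$
extends $f$ continuously to $\mathbb C$ and is smooth off $\mathbb R$. Comparing Fourier multipliers gives
$$\bar\partial f^e(u+iy)=\frac i{2y}\int f(u-yv)\eta_1(v)\,dv.$$
All moments of $\eta_1$ vanish, so the last integral is $O(|y|^m\|f\|_{C^m})$.

Take compactly supported smooth cutoffs with $\chi_0=1$ near zero and $\chi_1=1$ near $E$. Put
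$$\chi(u+iy)=\chi_0(y)\sum_{j\le\lceil m\rceil}\chi_1^{(j)}(u)\frac{(iy)^j}{j!}.$$
Then $\chi=1$ on $E$ and $|\bar\partial\chi|\lesssim|y|^m$. The function $\mathcal Df=-\pi^{-1}\bar\partial(\chi f^e)$ is linear in $f$, has support in a fixed bounded set, and satisfies
$$|\mathcal Df(u+iy)|\lesssim\min\{|y|^{-1}\|f\|_\infty,\ |y|^{m-1}\|f\|_{C^m}\}.\tag{6}$$
Writing $d^2\zeta$ for area measure, the Cauchy–Pompeiu formula gives
$$f(x)=\int\frac{\mathcal Df(\zeta)}{\zeta-x}\,d^2\zeta\qquad(x\in E).\tag{7}$$
Take $Q_\zeta$ from Lemma 3 with $q=m+1$. For fixed $0<a\le m$, polar coordinates about $x$ give
$$\int|\operatorname{Im}\zeta|^{a-1}\frac{|Q_\zeta(x)|}{|\zeta-x|}\,d^2\zeta\lesssim\int_0^\infty\frac{t^{a-1}\,dt}{(1+t/r_k(x))^{m+1}}\lesssim r_k(x)^a.\tag{8}$$

In $d$ variables, let $\mathcal D_i$ and $Q^i_\zeta$ be these objects for the $i$th coordinate. For nonempty $J\subset\{1,\dots,d\}$, use the second bound of (6) in the coordinate with least $|y_i|$, and the first bound in the others. This gives
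$$\Big|\Big(\prod_{i\in J}\mathcal D_i\Big)f\Big|\lesssim\min_{i\in J}|y_i|^m\prod_{i\in J}|y_i|^{-1}\le\prod_{i\in J}|y_i|^{m/|J|-1}.\tag{9}$$
Define
$$P(x)=\int(\mathcal D_1\cdots\mathcal D_df)(\zeta)\prod_{i=1}^d\frac{1-Q^i_{\zeta_i}(x_i)}{\zeta_i-x_i}\,d^2\zeta_1\cdots d^2\zeta_d.$$
Since $Q_\zeta(\zeta)=1$, each quotient is a polynomial of degree less than $k$. For fixed $k$ its coefficients are bounded in $\zeta$, because $Q_\zeta$ is uniformly bounded on an infinite set. Thus $\operatorname{Re}P\in\Pi_k$.

Expand the product of the numerators. In the term containing $Q^i$ exactly for $i\in J$, integrate out the other variables by (7). The empty set contributes $f(x)$. By (8) and (9), every other term is at most
$$C\prod_{i\in J}r_{i,k}(x_i)^{m/|J|}\le C\max_ir_{i,k}(x_i)^m.\qquad∎$$

**Proof of Theorem 6(b).** Choose the coordinate with largest $B_{E_i}(k)$ and let $f$ depend on it alone. By Fubini's theorem it suffices to treat $d=1$ and $P_X=\mu$.

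Take a maximal disjoint family of intervals $I_j$ with centers $x_j\in E$ and radii $t_j/8$, where $t_j=r_k(x_j)$. Since $r_k$ is $1$-Lipschitz, maximality implies that each $x\in E$ lies within $2t_j/7$ of some $x_j$. Hence $B_E(k)\lesssim\sum_jt_j^{2m+\varrho}$.

For $\varepsilon\le1/16$, let $W=\bigcup_j[x_j-\varepsilon t_j,x_j+\varepsilon t_j]$. Each $x\in E\cap I_j$ satisfies $I_j\subset D(x,r_k(x))$. Lemma 4(a) therefore gives, for $P\in\Pi_k$,
$$\int_WP^2\,d\mu\lesssim\varepsilon^\varrho\sum_j\mu(I_j)\max_{E\cap I_j}P^2\lesssim\varepsilon^\varrho\int P^2\,d\mu.$$
Fix $\varepsilon$ so that the left side is at most $\frac14\int P^2d\mu$.

Let $\chi$ be a smooth bump supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Set
$$f(x)=c\sum_j(\varepsilon t_j)^m\chi\Big(\frac{x-x_j}{\varepsilon t_j}\Big).$$
The supports are disjoint, so $f\in\mathcal F^m$ for a small constant $c$. Also $\|f\|_{L^2}^2\gtrsim\sum_jt_j^{2m+\varrho}$. As $f$ vanishes off $W$, we have $|\langle f,P\rangle|\le\frac12\|f\|_{L^2}\|P\|_{L^2}$. Consequently $\|f-P\|_{L^2}^2\ge\frac34\|f\|_{L^2}^2\gtrsim B_E(k)$. ∎

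**Proof of Theorem 7.** Let $N=k^d\le n$.

*Step 1: many empirical eigenvalues exceed $\lambda_0$.* Order the monomials of $\Pi_k$ lexicographically. Let $\Delta_j$ be the determinant of the first $j$ monomials at $X_1,\dots,X_j$, with $\Delta_0=1$. Then $\Delta_j/\Delta_{j-1}=p_j(X_j)$, where $p_j\in\Pi_k$ depends only on earlier inputs and has lexicographically leading coefficient one.

Write $\log^-t=\max(0,-\log t)$. Regularity implies $\sup_{z\in\mathbb C}\int\log^-|t-z|\,d\mu_i(t)<\infty$. Factor $p_j$ in its first variable, then factor its leading coefficient in the second variable, and so on. This gives $\int\log^-|p_j|\,dP_X\lesssim k$.

It follows that all $\Delta_j$ are almost surely nonzero and that $\mathbb E\log^-|\Delta_N|\lesssim Nk$. With probability $1-O(1/\log k)$, we therefore have $|\Delta_N|\ge k^{-Nk}$.

All singular values of this $N\times N$ matrix are at most $NC^k\le k^k$. So at least $N/2$ of them are at least $k^{-3k}$. On the corresponding subspace of $\Pi_k$, Lemma 1(a) and $n\le e^k$ give
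$$\|\gamma P\|_n^2\ge cn^{-1}k^{-(d+6)k}\|\gamma P\|_{\mathcal H}^2\ge\lambda_0\|\gamma P\|_{\mathcal H}^2.$$
Let $\mathcal W$ be the span of the eigenvectors of $T_n$ with eigenvalue at least $\lambda_0$. By the min–max principle, $\dim\mathcal W\ge N/2$.

*Step 2: many of these directions are large in $L^2$.* Let $l=3(d+7)k$. For $f\in\mathcal W$, Lemma 1(b) gives
$$\max_{\mathcal X}|f-\pi_lf|\le\lambda_0\|f\|_{\mathcal H}\le\lambda_0^{1/2}\|f\|_n.$$
The quadratic form $\|P\|_n^2$ on $(\Pi_l,\|\cdot\|_{L^2})$ has expected trace $l^d\lesssim N$. So, with probability at least $1-\delta$, we have $\|P\|_n^2\le(C/\delta)\|P\|_{L^2}^2$ on a subspace of codimension at most $N/4$.

The preimage of this subspace in $\mathcal W$ under $\pi_l$ has dimension at least $N/4$. On that preimage, $\|f\|_{L^2}^2\ge c\delta\|f\|_n^2$ for large $n$.

*Step 3: the variance.* Let $\hat s_j$ be the positive eigenvalues of $T_n$, with eigenvectors $\hat e_j$ orthonormal for $\|\cdot\|_n$. Then
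$$V(\lambda)=\frac{\sigma^2}n\sum_j\big(\hat s_j\phi_\lambda(\hat s_j)\big)^2\|\hat e_j\|_{L^2}^2.$$
If $\lambda\le c_\phi\lambda_0$ and $\hat s_j\ge\lambda_0$, then $\hat s_j\phi_\lambda(\hat s_j)\ge1/2$. The sum of $\|\hat e_j\|_{L^2}^2$ over these $j$ is the trace of the form $\|\cdot\|_{L^2}^2$ on $(\mathcal W,\|\cdot\|_n)$. By Step 2 it is at least $c\delta N/4$. ∎

### A.5 Supporting lemmas

**Lemma 1.** (a) If $P\in\Pi_k$ has coefficient vector $\mathbf c$, then $\|\gamma P\|_{\mathcal H}\le k^{dk/2}|\mathbf c|$ and $|\mathbf c|\le C^k\max_{\mathcal X}|P|$.

(b) Let $\pi_kf$ be the Taylor polynomial of $f\in\mathcal H$ at zero of total degree less than $k$. For large $k$, $\max_{\mathcal X}|f-\pi_kf|\le k^{-k/3}\|f\|_{\mathcal H}$.

*Proof.* The space $\mathcal H$ consists of the functions $f=\gamma\sum_\alpha c_\alpha x^\alpha$ with $\|f\|_{\mathcal H}^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty$ (Steinwart et al., 2006). This gives the first bound in (a). The second follows from Parseval's identity on the unit torus and (1) in each variable.

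By Cauchy–Schwarz, $f$ is entire with $|f(z)|\le e^{|z|^2}\|f\|_{\mathcal H}$. Cauchy's estimate at radius $\sqrt k$, on complex lines through zero, bounds the Taylor remainder on $\mathcal X$ by $(C/\sqrt k)^k\|f\|_{\mathcal H}$. ∎

In the remaining lemmas, $E\subset\mathbb R$ is $\varrho$-regular and all radii are bounded by an arbitrary fixed constant.

**Lemma 2.** There is $\beta\in(0,1]$ such that, for $x,y\in E$:

(a) $\omega(D(x,r))\asymp g(x+ir)\asymp\max_{D(x,r)}g$.

(b) For $r\le R$, $(R/r)^\beta\lesssim\omega(D(x,R))/\omega(D(x,r))\lesssim R/r$.

(c) If $R\ge r_k(x)+|x-y|$, then $1\le R/r_k(y)\lesssim(R/r_k(x))^{1/\beta}$. In particular, $r_k$ is $1$-Lipschitz.

(d) $k^{-1/\beta}\lesssim r_k(x)\lesssim k^{-1}$ and $r_{2k}(x)\asymp r_k(x)$.

*Proof.* Let $G(r)$ and $M(r)$ be the maximum and the mean of $g$ on $\partial D(x,r)$. The function $g(u+iv)$ is even in $v$ and increasing in $|v|$. Harnack's inequality in the upper half-plane therefore gives
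$$G(r)\asymp M(r)\asymp g(x+ir),\qquad g(x+iR)\le(R/r)\,g(x+ir).$$

For $R\le1$, let $U$ be the Green potential, in the disc $D(x,R)$, of the measure $R^{-\varrho}\mu|_{D(x,R/2)}$. Regularity gives $U\le C_1$ throughout the disc and $U\ge c_1>0$ on $D(x,R/2)$. The maximum principle off $E$ yields $g\le G(R)(1-U/C_1)$. Hence $G(R/2)\le(1-c_1/C_1)G(R)$, and iteration gives $G(r)\lesssim(r/R)^\beta G(R)$.

Since $g(x)=0$, Jensen's formula reads $M(r)=\int_0^r\omega(D(x,t))\,dt/t$. Thus $\omega(D(x,r))\le M(er)\lesssim M(r)$. For a large constant $L$ we also have
$$\omega(D(x,r))\log L\ge M(r)-M(r/L)\ge M(r)/2.$$
This proves (a) and (b).

In (c), we have $D(x,r_k(x))\subset D(y,R)\subset D(x,2R)$. The first inclusion gives $r_k(y)\le R$. The second, with (b), gives
$$(R/r_k(y))^\beta\lesssim k\,\omega(D(y,R))\lesssim R/r_k(x).$$
For (d), apply (b) to the pairs of radii $(r_k,\operatorname{diam}E)$ and $(r_{2k},r_k)$. ∎

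The next lemma provides polynomials localized at the scale $r_k$. It underlies both halves of Theorem 6.

**Lemma 3.** Fix $q>0$ and a bounded set $\Omega\subset\mathbb C$. For $k\ge1$ and $\zeta\in\Omega$ there is a polynomial $Q_\zeta$ of degree at most $k$, measurable in $\zeta$, such that $Q_\zeta(\zeta)=1$ and
$$|Q_\zeta(x)|\lesssim\Big(1+\frac{|x-\zeta|}{r_k(x)}\Big)^{-q}\qquad(x\in E).$$

*Proof.* Choose nodes $t_1<\dots<t_k$ in $E$ with $\omega((-\infty,t_j])=(j-\frac12)/k$. Their counting function differs from $k\,\omega((-\infty,t])$ by at most $\frac12$. So the number of nodes in any interval is within one of $k$ times its harmonic measure. For continuous $h$ of bounded variation, integration by parts gives
$$\sum_jh(t_j)\le k\int h\,d\omega+\tfrac12\operatorname{Var}h.\tag{10}$$

Let $x_0\in E$ be nearest to $\zeta$, and put $r_0=r_k(x_0)$ and $s=\max(|\zeta-x_0|,r_0)$. At most a constant number $C_0$ of nodes lie at distance less than $s$ from $\zeta$. Indeed, there are none if $s=|\zeta-x_0|$, and otherwise they lie in $D(x_0,2r_0)$.

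Fix an integer $N\ge\max\{C_0,\,1+(q+1)/\beta\}$. For $k\le N$ take $Q_\zeta=1$. For $k>N$, let $J$ index the $N$ nodes nearest to $\zeta$, breaking ties by index. By Lemma 2(b), these nodes lie within $C_1s$ of $\zeta$ for a constant $C_1\ge1$. All other nodes are at distance at least $s$. Define
$$Q_\zeta(x)=\prod_{j\notin J}\frac{x-t_j}{\zeta-t_j}.$$

Fix $x\in E$ and write
$$r=r_k(x),\qquad R=|x-\zeta|+2s,\qquad a=R/s,\qquad b=s/r_0.$$
Lemma 2(c) gives $1\le R/r\lesssim(ab)^{1/\beta}$. With
$$h(t)=\log\max(|x-t|,r)-\log\max(|\zeta-t|,s),$$
we have $\log|Q_\zeta(x)|\le\sum_jh(t_j)-\sum_{j\in J}h(t_j)$. In view of (10), three terms need estimating.

*The integral.* The quantity $\int h\,d\omega$ is the mean of $g$ on $\partial D(x,r)$ minus its mean on $\partial D(\zeta,s)$. The first mean is $O(1/k)$. The second circle lies in $D(x_0,2s)$, and a fixed fraction of it has $|\operatorname{Im}z|\ge s/2$. By Harnack's inequality and Lemma 2, the second mean is at least $cg(x_0+is)\gtrsim b^\beta/k$. Thus $k\int h\,d\omega\le C-cb^\beta$.

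*The variation.* On $|t-x|\le2R$, each logarithm in $h$ has at most two monotone pieces. Their variations are at most $2\log(2R/r)$ and $2\log(3R/s)$. Outside this interval, $|h'(t)|\le2R/|t-x|^2$. Hence
$$\exp(\tfrac12\operatorname{Var}h)\lesssim R^2/(rs)\lesssim a(ab)^{1/\beta}.$$

*The omitted nodes.* For $j\in J$, we have $e^{-h(t_j)}\le C_1s/\max(|x-t_j|,r)$. If $|x-\zeta|\ge2C_1s$, then $|x-t_j|\ge R/4$ and this bound is $O(1/a)$. Otherwise $a\lesssim1$, and the bound is $O(s/r)=O(b^{1/\beta})$. In both cases $e^{-h(t_j)}\lesssim b^{1/\beta}/a$.

Combining the three estimates and using the choice of $N$,
$$|Q_\zeta(x)|\lesssim a^{1+1/\beta-N}\,b^{(N+1)/\beta}e^{-cb^\beta}\lesssim(ab)^{-q/\beta}\lesssim(R/r)^{-q}.$$
Since $1+|x-\zeta|/r\le2R/r$, the lemma follows. ∎

**Lemma 4.** For real polynomials $P$ of degree at most $k$:

(a) $\displaystyle\int\max_{E\cap D(x,r_k(x))}P^2\,d\mu(x)\lesssim\int P^2\,d\mu$.

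(b) If $\omega(D(x,r))\lesssim r^\alpha$ uniformly on $E$, then $\displaystyle\max_EP^2\lesssim k^{\varrho/\alpha}\int P^2\,d\mu$.

*Proof.* Write $r=r_k$ and $w(x,y)=1+|x-y|/r(x)$. Since $r$ is $1$-Lipschitz, $w(x,t)\le w(x,y)w(y,t)$. We first show that, for $y\in E$,
$$|P(t)|\le|P(y)|\,w(y,t)^{1/\beta}\ \text{ on }E\quad\Longrightarrow\quad|P|\ge\tfrac12|P(y)|\ \text{ on }D(y,cr(y)).\tag{11}$$

Let $\zeta\in D(y,r(y))$ and $t\in E$. Then $w(y,t)\lesssim(1+|t-\zeta|/r(t))^{1/\beta}$. This is trivial if $|t-y|\le2r(y)$. Otherwise $|t-\zeta|\ge|t-y|/2$, and it follows from Lemma 2(c).

With $q=\beta^{-2}$ in Lemma 3, we obtain $|PQ_\zeta|\lesssim|P(y)|$ on $E$. By (1) and Lemma 2(a),
$$|P(\zeta)|\le e^{2kg(\zeta)}\max_E|PQ_\zeta|\lesssim|P(y)|.$$
Cauchy's estimate for $P'$ now gives (11).

For (b), apply (11) at a maximum point $y$ of $|P|$ on $E$, and use $r(y)\gtrsim k^{-1/\alpha}$.

For (a), fix $x\in E$ and let $y$ maximize $|P(y)|w(x,y)^{-1/\beta}$ over $E$. By the inequality for $w$, the hypothesis of (11) holds at $y$. Let $\mathcal M_\mu$ be the centered Hardy–Littlewood maximal operator, and put $R=r(x)+|x-y|$. Since $D(y,cr(y))\subset D(x,2R)$, Lemma 2(c) gives
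$$|P(y)|\lesssim(R/r(y))^\varrho\,\mathcal M_\mu P(x)\lesssim w(x,y)^{1/\beta}\mathcal M_\mu P(x).$$
By the choice of $y$, it follows that $\max_{E\cap D(x,r(x))}|P|\lesssim\mathcal M_\mu P(x)$. The maximal theorem in $L^2(\mu)$ completes the proof. ∎

## Appendix B. Proofs of the optimality results

### B.1 Proof of Theorem 4

Consider one factor and put $q=2m/\varrho$. The ratio
$$h_k(x)=\frac{\mu(D(x,r_k(x)))}{\omega(D(x,r_k(x)))}\asymp k\,r_k(x)^\varrho$$
satisfies $k^qB_E(k)\asymp\int h_k^q\,d\mu$.

By differentiation of measures (Mattila, 1995, Chapter 2), $h_k$ converges $\mu$-almost everywhere to some $h\in(0,\infty]$. This limit is infinite on the part of $\mu$ singular to $\omega$, and it equals the Radon–Nikodym derivative on the rest. Fatou's lemma gives
$$\liminf_kk^qB_E(k)\gtrsim\int h^q\,d\mu>0.\tag{12}$$
The integral is infinite exactly when condition 2 fails for this factor. If condition 2 holds, then $h_k\le\mathcal M_\omega h$, and the maximal theorem gives
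$$\int h_k^q\,d\mu\le\int(\mathcal M_\omega h)^{1+q}\,d\omega<\infty.$$

If the dimensions differ, some $\varrho_i$ exceeds $\varrho_{\mathcal X}/d$, and (12) applies to that factor. So $k^{2md/\varrho_{\mathcal X}}B(k)\asymp1$ when both conditions hold, and this quantity tends to infinity otherwise. Finally, (2) gives
$$k_n^{2md/\varrho_{\mathcal X}}B(k_n)\asymp\big(n^{2m/(2m+\varrho_{\mathcal X})}\psi_n\big)^{(2m+\varrho_{\mathcal X})/\varrho_{\mathcal X}}.\qquad∎$$

### B.2 Proof of Theorem 5

For parts 1 and 2, normalize the convex hull of $E$ to be $[0,1]$. There is $\eta>0$ such that $\operatorname{dist}(F_u[0,1],E\setminus E_u)\ge2\eta a_u$ for every word $u$. By Lemma 2(b), $\omega(E_u)\asymp\omega(D(y,a_u))$ for $y\in E_u$.

**Part 1.** Let $U$ be the complex $\eta$-neighborhood of $[0,1]$. Both $g$ and $g\circ F_u$ vanish on $E$ and are harmonic on $U\setminus E$. The curve $\partial U$ stays at distance at least $\eta$ from their zero sets. Harnack's inequality and Lemma 2(a) therefore give
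$$g\circ F_u\asymp\omega(E_u)\,g\tag{13}$$
on $\partial U$. The maximum principle extends (13) to $U$. By Lemma 2,
$$\omega(D(F_ux,a_ur))\asymp\omega(E_u)\,\omega(D(x,r))\qquad(x\in E,\ r\le1).$$

Let $\mathcal U_k$ be the set of words $u$ with $\omega(E_u)\le1/k$ that have no proper prefix with this property. Their cylinders partition $E$, and each has $\omega(E_u)\asymp1/k$. For $u\in\mathcal U_k$, the last display and Lemma 2(b) give $r_{kl}(F_ux)\asymp a_ur_l(x)$. Integrating,
$$B_E(kl)\asymp B_E(l)\sum_{u\in\mathcal U_k}a_u^{2m+\varrho}.$$
Taking $l=1$ shows that the sum is comparable to $B_E(k)$. Hence $B_E(kl)\asymp B_E(k)B_E(l)$. Fekete's lemma, applied to the two sequences $C\pm\log B_E(2^j)$, gives $B_E(k)\asymp k^{-\theta'}$ for some $\theta'$.

Every word with $2^{-j-1}<\omega(E_u)\le2^{-j}$ extends a word of $\mathcal U_{2^j}$ by boundedly many letters. Conversely, each word belongs to $\mathcal U_{2^j}$ for boundedly many $j$. The series in (3) is therefore comparable to $\sum_j2^{jt}B_E(2^j)$, and so $\theta'=\theta$. The formula for $\psi_n$ follows from (2).

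**Part 2.** Part 1 says that $\|r_k\|_{L^{2m}(\mu)}\asymp k^{-1/\varrho^*}$. Thus $\varrho^*$ is non-decreasing in $m$, and Lemma 2(d) gives $\varrho^*\le1$.

By (12), the inequality $\varrho^*>\varrho$ follows once we know $\omega\perp\mu$. This singularity is a consequence of the dimension-drop theorems cited in Section 2.2. We include a direct proof.

Suppose $\omega$ is not singular to $\mu$. Differentiation of measures gives $x\in E$ and $h\in(0,\infty)$ with
$$|\omega-h\mu|(D(x,r))=o(r^\varrho).$$
Let $\Phi(t)=\log(|1-t|/|t|)$. For every word $u$,
$$\frac1{\omega(E_u)}\int\Phi\circ F_u^{-1}\,d\omega=\frac{g(F_u(1))-g(F_u(0))}{\omega(E_u)}=0.$$
Let the letter $1$ denote the leftmost map. Fix $N\ge1$, take $u=v1^N$ with $x\in E_v$, and let $|v|\to\infty$. Then $\omega(E_u)\sim ha_u^\varrho$. Split the normalized integral into three parts.

- **On $E_u$.** The rescaled measures converge to $\mu$ in total variation, and Lemma 2(b) makes $\Phi$ uniformly integrable. This part tends to $\int\Phi\,d\mu$.
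- **To the right of $E_u$.** The integrand is negative. A sibling cylinder has comparable harmonic measure and lies within $O(a_u)$ of $E_u$. This part is at most $-c$, with $c>0$ independent of $N$.
- **To the left of $E_u$.** These points lie outside $E_v$, so $|t-x|\gtrsim a_v$ and the integrand is $O(a_u/|t-x|)$. Since $\omega(D(x,r))=O(r^\varrho)$ and $\varrho<1$, this part has upper limit $O((a_u/a_v)^{1-\varrho})=O(a_1^{N(1-\varrho)})$.

Letting $N\to\infty$ gives $\int\Phi\,d\mu\ge c$. The same argument with the rightmost map gives $\int\Phi\,d\mu\le-c$, a contradiction.

**Part 3.** Let $z_1,\dots,z_N$ be the zeros of the Chebyshev polynomial $\mathsf T_N$. Put
$$b=N^{-3/\varrho},\qquad M=\lceil(10N)^\varrho\rceil,$$
and define $a$ by $Ma^\varrho=1-N^{-2}$, so that $a\sim1/(10N)$. Use two families of maps on $[-1,1]$:

- $N$ *cage maps* $x\mapsto z_j+bx$;
- $M$ *core maps* $x\mapsto c_j+ax$, where the $c_j$ are midpoints of distinct gaps between consecutive zeros in $[-1/2,1/2]$.

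For large $N$ the images are disjoint subintervals of $[-1,1]$. Since $Ma^\varrho+Nb^\varrho=1$, the attractor $E$ has dimension $\varrho$. Below, $C$ does not depend on $N$.

Let $\mu_0$ be the equal-weight self-similar measure of the two outermost cage maps. It is supported in $E$, and $\mu_0(D(y,b^j))\le2^{-j}$ for all $y\in\mathbb C$ and $j\ge0$. Hence $\int\log^-|y-t|\,d\mu_0(t)\le2\log(1/b)$. Define
$$W(z)=\frac1N\int\log|\mathsf T_N(z-bt)|\,d\mu_0(t).$$
Up to an additive constant, $W$ is the logarithmic potential of a probability measure on $E$.

The partial fraction expansion of $1/\mathsf T_N$, together with $|\mathsf T_N'(z_j)|\ge N$, gives $|\mathsf T_N(z)|\ge\min_j|z-z_j|$. The zeros are more than $4b$ apart. So, for each $z$, at most one zero comes within $b$ of the segment $z-b[-1,1]$. It follows that $W\ge-3N^{-1}\log(1/b)$ everywhere.

The function $W-g$ is harmonic off $E$, including at infinity. The minimum principle gives
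$$g\le W+3N^{-1}\log(1/b).$$
Within distance $1/N$ of $[-1/2,1/2]$ we have $|\mathsf T_N|\le C$. So, for every core map $F$,
$$g\circ F\le\kappa:=C\log N/N\quad\text{on }D(0,2).$$

On $|z|=2$, the function $g$ dominates the Green function of $[-1,1]$ and therefore exceeds one. The function $g\circ F$ is subharmonic and vanishes on $E$. By the maximum principle, $g\circ F\le\kappa g$ on $D(0,2)$. Iterating and using (13), we obtain $\omega(E_u)\le C_N\kappa^{|u|}$ for every word $u$ in the core letters.

These words contribute at least a constant multiple of $\sum_l(Ma^{\varrho}a^{2m}\kappa^{-t})^l$ to the series in (3). As $Ma^\varrho\ge1/2$, this sum diverges when $a^{2m}\kappa^{-t}\ge2$. Therefore
$$\theta\le\frac{2m\log(1/a)+\log2}{\log(1/\kappa)}.$$
The right side tends to $2m$ as $N\to\infty$, so $\varrho^*\to1$. ∎
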